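# How Many Graphs Can "Low Rank + Sparse" Decomposition Recover?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "blind" convex program of Oymak and Hassibi recovers disjoint clusters from a noisy graph without being told anything about them. We regard it as a decoder that does not know its codebook, and ask how many graphs it recovers exactly. Existing guarantees cover $2^{o(n^2)}$ graphs on $n$ nodes. We show that the answer is $2^{\Theta(n^2)}$ at every noise level below $1/2$. When each pair of nodes is flipped with a small probability $\varepsilon$, the program has capacity $1-\varepsilon^{1/3+o(1)}$ bits per pair. The graphs attaining this rate are unions of large overlapping clusters.

## 1 Introduction

Minimizing a nuclear norm plus an $\ell_1$ norm is a standard way to separate a low rank matrix from sparse errors [2,3]. For a graph with adjacency matrix $A$, Oymak and Hassibi [1] proposed the *blind program*
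$$\min_L\ \|L\|_\star+\lambda\|A-L\|_1\qquad\text{subject to}\quad 0\le L_{ij}\le 1. \tag{1}$$
They proved that it recovers disjoint clusters of size $\Omega(\sqrt n)$ when the edge density exceeds $1/2$ inside the clusters and is below $1/2$ elsewhere. They doubted that it would suit intersecting clusters, because the rank of the target can then be large.

Nothing in (1) mentions clusters, however. The program is a decoder for a binary channel, and the graphs it recovers form an error correcting code. We ask for the rate of this code.

The guarantees we know of give rate zero. Results on disjoint clusters [1,5,6,7] concern $2^{O(n\log n)}$ targets. The incoherence theorems of [2,4] require rank $O(n/\log^2n)$. A symmetric matrix of rank $\rho$ is determined by $\rho$ of its rows, so any theorem requiring rank $o(n)$ covers only $2^{o(n^2)}$ graphs. Linear rank has been analyzed in randomly rotated models [8], which do not produce graphs.

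We show that the rate is positive throughout the noise range of [1], with the same $\lambda$. With a larger $\lambda$, the rate tends to one as the flip probability $\varepsilon$ tends to zero. The optimal redundancy is $\varepsilon^{1/3+o(1)}$, whereas Shannon's is of order $\varepsilon\log(1/\varepsilon)$. So the program does not need low rank. A small, well placed kernel is enough.

Our kernel is a real version of Elias's iterated product code [9]. Our dual certificate is built in stages, in the spirit of dual witnesses for LP decoding [10] and of the golfing scheme [11]. Since the rank is linear, no logarithm can be lost in its spectral norm. We avoid that loss by combining [12] with a resampling formula modeled on [13].

## 2 Basic Definitions and Notations

A *pattern* is a symmetric matrix $L^0\in\{0,1\}^{n\times n}$ with unit diagonal. It is the indicator of a region $\bigcup_i\mathcal C_i\times\mathcal C_i$, where the clusters $\mathcal C_i$ may intersect.

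**Definition 1.** Given $L^0$, the observation $A$ is symmetric with unit diagonal and independent entries above the diagonal. An entry equals $1$ with probability $p$ where $L^0=1$, and with probability $q$ where $L^0=0$. The pattern is *recovered* if it is the unique minimizer of (1). The *capacity* is
$$\mathrm{Cap}(p,q)=\limsup_{n\to\infty}\ \max_{\lambda>0}\ \binom n2^{-1}\log_2\#\{L^0:\mathbb P(L^0\text{ is recovered})\ge\tfrac12\}.$$

Let $\mathbf J$ be the all-ones matrix, and put
$$\gamma=\min\{2p-1,\,1-2q\},\qquad B=2A-\mathbf J,\qquad \Xi=B-\mathbb EB .$$
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and largest-entry norms. The function $\operatorname{sgn}$ is applied to eigenvalues, with $\operatorname{sgn}0=0$.

The constants $c,C>0$ are absolute unless stated otherwise, and $p,q$ are fixed as $n\to\infty$. We write $X\prec Y$ for $X\le n^{o(1)}Y$, uniformly in all indices and spectral parameters. "W.o.p." means with probability at least $1-\exp(-c\log^3n)$, which permits union bounds over $\exp(O(\log^2n))$ events.

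We use the Hoeffding, Hanson–Wright and decoupling inequalities [17], and the following two facts.

**Fact 1** ([12, Theorem 1.4] and Young's inequality). Let $X$ be a sum of independent centered symmetric $n\times n$ matrices of norm at most $R$. Put $\sigma^2=\|\mathbb EX^2\|$ and $v^2=\sup_{\|T\|_F=1}\mathbb E\langle X,T\rangle^2$. For $t\ge\log n$,
$$\|X\|\le3\sigma+C(v+R)t^2$$
with probability at least $1-ne^{-t}$. With $t=\log n$, the bound also holds in expectation.

**Fact 2** ([16]). A convex $1$-Lipschitz function of independent vectors, each supported in a set of diameter $\Delta$, differs from its median by more than $t\Delta$ with probability at most $4e^{-t^2/4}$.

## 3 Proposed Graphs

Let $r=32\cdot420\cdot40$, and fix an even integer $d$ exceeding a large absolute constant. Put $\ell=\lceil4\log_2\log n\rceil$ and $d_j=2^jd$. A *block* is a set of nodes indexed by
$$[d]^r\times[d_1]^2\times\dots\times[d_\ell]^2 .$$
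Its size is $b=n^{o(1)}$. The first $r$ coordinates have *level* $0$, and the two coordinates in $[d_j]^2$ have level $j$.

A *$j$-group* is a maximal set of nodes in one block that differ only at levels $1,\dots,j$. Its size is $N_j=\prod_{i\le j}d_i^2\le d^{4j^2}$. A *$j$-cell* is a product of two $j$-groups.

For a coordinate $a$, let $S_a$ be the $0/1$ matrix joining nodes of the same block that differ at most in $a$. Let $V\subset\mathbb R^b$ be the common kernel of the $S_a$ on one block. Its dimension satisfies $k\ge(1-(r+2)/d)b\ge b/2$. Let $\mathcal S$ be the set of $b\times b$ matrices with entries $\pm1$ whose rows and columns all lie in $V$.

**Lemma 1.** We have $\log_2|\mathcal S|\ge(1-Cd^{-1}\log d)b^2$. A uniform element of $\mathcal S$ is symmetrically distributed, with covariance $(b/k)^2\,\mathrm{Id}$ on $V\otimes V$.

*Proof.* The elements of $\mathcal S$ are the sign tensors that sum to zero along each of the $2(r+2\ell)$ axes. We add the axes one at a time.

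Suppose $\mathcal T=-\mathcal T$ is a set of sign tensors with $w$ entries, and the next axis has length $2m$. A sum of $m$ elements of $\mathcal T$ takes at most $(m+1)^w$ values. By Cauchy–Schwarz, at least $|\mathcal T|^{2m}(m+1)^{-w}$ of the $2m$-tuples sum to zero. This costs $\log_2(m+1)/(2m)$ bits per entry. Summing over the axes gives the count.

The covariance commutes with permutations along each axis. These act irreducibly on $V\otimes V$, which is an outer tensor product of standard representations. So the covariance is scalar, and its trace is $b^2$. ∎

Split the nodes into a *core* of $h$ blocks and $u\in[n^{3/4},n^{3/4}+b]$ *hubs*. Let $M$ be a symmetric matrix on the core whose blocks above the diagonal are independent and uniform in $\mathcal S$. Its diagonal blocks are $x_0x_0^T$, where $x_0\in V$ is the tensor product of alternating sign vectors. The proposed pattern is
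$$L^0=\begin{pmatrix}(\mathbf J+M)/2&\mathbf J\\ \mathbf J&\mathbf J\end{pmatrix}. \tag{2}$$
Every edge forms a clique with the hubs, so $L^0$ is a union of clusters of size at least $n^{3/4}$.

## 4 Main Results

**Theorem 1 (Main Result for Small Noise).** Let $\varepsilon>0$ be smaller than an absolute constant, and let $p\ge1-\varepsilon$ and $q\le\varepsilon$. There is a $\lambda\asymp\log(1/\varepsilon)/\sqrt n$ such that, for large $n$, at least
$$2^{\left(1-C\varepsilon^{1/3}\log^{5/3}(1/\varepsilon)\right)\binom n2}$$
patterns are each recovered with probability at least $1-1/n$.

**Theorem 2 (Main Result for Arbitrary Noise).** Let $p>1/2>q$ and $\lambda=1/(4\sqrt n)$. For large $n$, at least $2^{c\gamma^4n^2}$ patterns are each recovered with probability at least $1-1/n$.

The converse applies to all patterns and all weights.

**Theorem 3.** For each $\beta>0$ there is a $c_\beta>0$ such that
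$$\mathrm{Cap}(1-\varepsilon,\varepsilon)\le1-c_\beta\,\varepsilon^{1/3+\beta}\qquad\text{for all }0<\varepsilon<1/2 .$$

**Corollary 1.** As $\varepsilon\to0$, we have $\mathrm{Cap}(1-\varepsilon,\varepsilon)=1-\varepsilon^{1/3+o(1)}$.

**Remark.** By concentration of Hamming distance, Theorem 1 also shows that almost every graph is within $\varepsilon^{1/6+o(1)}n^2$ edits of a graph that (1) recovers.

## 5 Future Extensions and Conclusion

### 5.1 Future Extensions

We have determined the exponent of the redundancy but not its lower order factor. We also do not know whether $\gamma^4$ is the correct order near the noise level $1/2$. Our constants are very large, so the construction says nothing about graphs of practical size.

### 5.2 Final Comments

The cube root has a short explanation. A kernel of dimension $\delta n$ captures nuclear norm about $\sqrt\varepsilon(\delta n)^{3/2}$ of the noise. For a typical target, this must offset a gain of order $\varepsilon n^{3/2}$, which forces $\delta\gtrsim\varepsilon^{1/3}$. Such a kernel costs roughly a $\delta$ fraction of the entropy. Theorem 1 shows that, at the level of exponents, there is no other obstruction.

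## 6 Proof of Theorem 1

### 6.1 Perturbation analysis

Add dummy nodes so that the hubs and dummies together fill whole blocks, using fewer dummies than one block. Extend $M$ and $\Xi$ by zeros. By Hoeffding's inequality, w.o.p. every row of $\Xi$ has average $o(1)$ over every $\ell$-group. We work on this event in the next lemma.

**Lemma 2.** Let $\lambda\ge1/(4\sqrt n)$ and let $n$ be large. The pattern (2) is recovered if there is a symmetric $W_0$ with
$$MW_0=0,\qquad\|W_0\|\le1,\qquad\|\lambda\Xi-\operatorname{sgn}M-W_0\|_\infty\le\gamma\lambda/5. \tag{3}$$

*Proof.* Let $P$ be the projection that subtracts the mean on each $\ell$-group. Its absolute row sums are at most $2$. Also $MP=M$ and $\|\Xi-P\Xi P\|_\infty=o(1)$. Hence $PW_0P$ satisfies (3) with $4/5+o(1)$ in place of $1/5$.

Delete the dummy nodes. The resulting matrix annihilates $\mathbf 1_{\rm core}$ and maps $\mathbf 1_{\rm hub}$ to a vector of norm $n^{o(1)}$. Project it on both sides orthogonally to $\mathbf 1_{\rm hub}$. This changes its entries by $n^{o(1)}/u=o(\lambda)$, and gives a symmetric $W$ with $L^0W=0$ and $\|W\|\le1$.

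The range of $L^0-M/2$ is spanned by the two indicator vectors, which $M$ annihilates. Thus $\|\operatorname{sgn}L^0-\operatorname{sgn}M\|_\infty\le1/u$. It follows that $\Gamma=\operatorname{sgn}L^0+W$ is a subgradient of the nuclear norm at $L^0$, and $\|\lambda\Xi-\Gamma\|_\infty<\gamma\lambda$.

Consequently $\lambda B-\Gamma$ is positive where $L^0=1$ and negative where $L^0=0$. On the feasible set, $\|A-L\|_1=\|A\|_1-\langle B,L\rangle$. A nonzero feasible perturbation $E$ therefore increases the objective by at least $\langle\Gamma-\lambda B,E\rangle>0$. ∎

### 6.2 Moving large entries into the kernel

Let $\mathcal W$ be the space of symmetric matrices whose columns lie in the sum of the ranges of the $S_a$. The matrix $M$ annihilates $\mathcal W$. We will approximate both $\operatorname{sgn}M$ and $\lambda\Xi$ entrywise by elements of $\mathcal W$.

Let $\tau=40\log(d/z)$ for a parameter $0<z\le1$, and let $t_j=\tau j^22^{1-j}$. Let $\varphi_j$ be the odd function with $\varphi_j'(x)=\min\{1,(|x|/t_j-1)_+\}$. Then
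$$|\varphi_j(x)|\le(|x|-t_j)_+,\qquad |x-\varphi_j(x)|\le\tfrac32t_j .$$
If $a,a'$ are the coordinates of level $j$, put $Q_jY=\frac12(S_aYS_a+S_{a'}YS_{a'})$. Starting from $X_0=Z$, and applying $\varphi_j$ entrywise, define
$$Y_j=\varphi_j(X_{j-1}),\qquad\psi_j=Q_jY_j,\qquad X_j=Y_j-\psi_j,\qquad\psi(Z)=\sum_{j=1}^\ell\psi_j .$$

The map $\psi$ is odd, acts separately on each $\ell$-cell, and sends symmetric matrices into $\mathcal W$. On each block, both $\psi$ and $D\psi$ are $n^{o(1)}$-Lipschitz.

Call a $j$-cell *active* if $|X_{j-1}|>t_j$ somewhere in it. The derivative $D\psi_j$ acts separately on $j$-cells and vanishes on inactive ones. Its operator norm is at most $N_j$, because $0\preceq Q_i\preceq d_i^2\,\mathrm{Id}$.

Put $\pi_j=8N_j^2e^{-\tau j^2}$. Then
$$\sum_jN_j\sqrt{\pi_j}\le6z^{20}d^{-12}. \tag{4}$$

Let $\mathcal D$ be a union of $\ell$-cells and let $\Omega$ be an event. Call $Z$ *tame* on $(\mathcal D,\Omega)$ if
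$$\mathbb E\Big[1_\Omega\exp\sum_{x\in F}|Z(x)|\Big]\le8^{|F|}\qquad\text{for all }F\subset\mathcal D .$$

**Lemma 3.** Suppose $Z$ is tame on $(\mathcal D,\Omega)$ and $\Omega$ holds w.o.p.

1. W.o.p., $|Z-\psi(Z)|\le20\tau$ on $\mathcal D$.
2. The probability that $\Omega$ holds and $m$ given $j$-cells in $\mathcal D$ are all active is at most $\pi_j^m$.
3. For $x\in\mathcal D$, we have $\mathbb E[1_\Omega\psi_j(x)^2]\le2\pi_j$.

*Proof.* We claim that, whenever the points of $F\subset\mathcal D$ lie in distinct $j$-cells,
$$\mathbb E\Big[1_\Omega\exp\Big(2^j\sum_{x\in F}|X_j(x)|\Big)\Big]\le8^{|F|}. \tag{5}$$
For $j=0$ this is tameness. For $j\ge1$ we have $X_j(x)=-\frac12\sum_{x'}Y_j(x')$. The sum runs over fewer than $2d_j^2$ points, which lie in distinct $(j-1)$-cells inside the $j$-cell of $x$. Hence
$$\exp(2^j|X_j(x)|)\le\prod_{x'}\Big(1+e^{-\tau j^2}\exp(2^{j-1}|X_{j-1}(x')|)\Big).$$
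Multiply over $x\in F$, expand, and apply the induction hypothesis. The result is at most $(1+8e^{-\tau j^2})^{2d_j^2|F|}\le8^{|F|}$.

For part 1, write $Z-\psi(Z)=\sum_j(X_{j-1}-Y_j)+X_\ell$. The sum is entrywise at most $18\tau$. By (5), $|X_\ell|\le\tau$ w.o.p., since $2^\ell\ge\log^4n$.

For part 2, take a union bound over one point in each cell, and apply Markov's inequality to (5) at level $j-1$. For part 3, (5) gives $\mathbb E[1_\Omega Y_j(x)^2]\le16e^{-\tau j^2}$, and the row sums of $Q_j$ equal $d_j^2\le N_j$. ∎

### 6.3 The dual certificate for $\operatorname{sgn}M$

Put $\nu=hk$. In this subsection, all we use about $h$ is that $n^{1-o(1)}\le hb\le n$.

**Theorem 4.** There is an absolute constant $C_1$ such that, for large $n$, with probability at least $1/2$ some $W_1\in\mathcal W$ satisfies
$$\|W_1\|\le\tfrac1{10},\qquad\|\operatorname{sgn}M-W_1\|_\infty\le\lambda_0:=C_1\log d/\sqrt\nu .$$

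Define a norm on symmetric matrices by
$$\Phi(X)=\min_{W\in\mathcal W}\big(\|W\|+\|X-W\|_\infty/\lambda_0\big).$$
By Markov's inequality, it suffices to prove $\mathbb E\Phi(\operatorname{sgn}M)\le1/20$.

#### 6.3.1 Resolvent estimates

Regard $H=M/\sqrt{hb^2/k}$ as an operator on $V^h$. Operators on $V^h$ are extended by zero when we refer to their entries. The entries of $H$ are at most $\nu^{-1/2}$ in size. By Lemma 1, its off-diagonal blocks have covariance $\nu^{-1}\mathrm{Id}$ on $V\otimes V$.

For $y>0$, put $G=(H-\mathrm iy)^{-1}$ and $g=\operatorname{tr}G/\nu$. Then
$$\operatorname{sgn}M=\frac2\pi\int_0^\infty\operatorname{Re}G\,dy. \tag{6}$$
Let $\mu\in(0,1)$ solve $\mu(y+\mu)=1$. Put $\hat y=\min\{y,1\}$ and $\Psi=(n\hat y)^{-1/2}$.

For a set $T$ of blocks, let $G^{(T)}$ be the resolvent with $T$ removed. For $I\in T$, let $R_I=(H_{IK})_{K\notin T}$, and let $R$ stack these block rows. If $F$ is independent of $R$ and $t\ge1$, then except with probability $n^Ce^{-t}$,
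$$\Big\|R_IFR_J^T-\delta_{IJ}\frac{\operatorname{tr}F}{\nu}\Big\|\prec\frac{t\|F\|_F}{n},\qquad\|(FR_J^T)_K\|\prec\frac{t\|F\|}{\sqrt n}. \tag{7}$$
Indeed, Hoeffding's inequality handles the second bound and the terms $H_{IK}F_{KK}H_{IK}^T$. For the remaining terms, condition on the blocks up to sign and apply Hanson–Wright to the signs. All losses are powers of $b$.

The next lemma follows the usual proof of the local semicircle law [14].

**Lemma 4.** Fix $y\ge n^{-0.6}$. W.o.p., $|g-\mathrm i\mu|\prec\Psi$, and for all $|T|\le2\log n$,
$$G_{TT}=\mathrm i\mu+\mu^2\Upsilon+O(\mu^3\|\Upsilon\|^2),\qquad\Upsilon=H_{TT}-RG^{(T)}R^T+\mathrm i\mu,\qquad\|\Upsilon\|\prec\Psi. \tag{8}$$
If $y\ge n^{-0.01}$, then also $|\operatorname{Re}g|\le C/\sqrt\nu$ w.o.p.

*Proof.* We have $\|G^{(T)}\|_F^2=\operatorname{Im}\operatorname{tr}G^{(T)}/y$. Interlacing gives $|\operatorname{tr}G^{(T)}/\nu-g|\prec1/(ny)$. Put $\chi=y+\operatorname{Im}g$. Schur's formula and (7) give $G_{II}^{-1}=-(\mathrm iy+g)(1+O(\vartheta))$, where
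$$\vartheta\prec(\chi\sqrt n)^{-1}+(\chi ny)^{-1/2}+(\chi ny)^{-1}.$$
If $\vartheta=o(1)$, then inverting and taking traces gives $(g-\mathrm i\mu)(g+\mathrm i/\mu)=O(\vartheta)$. Since $\operatorname{Im}g>0$, it follows that $|g-\mathrm i\mu|\le C\mu\vartheta$.

For $y\ge n^{-0.49}$, we get $\vartheta=o(1)$ from $\chi\ge y$. For smaller $y$, we use that $\operatorname{Im}g/y$ is decreasing in $y$. This gives $\chi\ge n^{-0.11}/2$, which again suffices. In both cases we conclude that $\chi\ge1/2$, and so $\vartheta\prec\Psi$.

Now (7) bounds $\Upsilon$, and expanding $G_{TT}=(-\mathrm i/\mu+\Upsilon)^{-1}$ gives (8).

Taking expected traces in (8) with $T=\{I\}$ gives
$$(1+\mu^2)(\mathbb Eg-\mathrm i\mu)=\mu^2\operatorname{tr}H_{II}/k+O(n^{o(1)}\Psi^2).$$
For $y\ge n^{-0.01}$, the right side is at most $3/\sqrt\nu$ in size. The function $x/(x^2+y^2)$ is a difference of two convex $Cy^{-2}$-Lipschitz functions. As in [15], Fact 2 then shows that $|\operatorname{Re}g-\mathbb E\operatorname{Re}g|\prec1/(ny^2)$ w.o.p. ∎

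#### 6.3.2 The candidate

Fix $y\ge n^{-0.01}$. For a small absolute constant $c_0$, put
$$\theta=c_0\sqrt{\hat y},\qquad Z=\theta\sqrt\nu\,(\mu^{-2}\operatorname{Re}G-H).$$
Our candidate is $\psi(Z)$ with $z=\hat y$. The matrix $Z$ is always polynomially bounded in $n$, uniformly in $y$. Complements of w.o.p. events are therefore negligible in expectations of its norms.

**Lemma 5.** There is an event $\Omega$, holding w.o.p. and implying (8), such that $Z$ is tame on $(\mathcal D,\Omega)$ in both of the following cases:

- (i) $\mathcal D$ is a diagonal block.
- (ii) $\mathcal D$ consists of at most $\lceil\log n\rceil$ off-diagonal blocks in one block column.

*Proof.* Let $J$ be the block column, let $T$ be the set of all block indices involved, and put $F=\operatorname{Re}G^{(T)}$. By (8),
$$Z_{TT}=-\theta\sqrt\nu\,RFR^T+o(1).$$
W.o.p., $\|F\|_F^2\le2\nu/\hat y$. This event depends only on the minor, on which we condition.

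In case (i), we first remove the block diagonal of $F$. The identity $G^{(J)}_{KK}=G_{KK}-G_{KJ}G_{JJ}^{-1}G_{JK}$ gives $\|F_{KK}\|\prec\Psi$. By (7) and the bound on $\operatorname{Re}g$, w.o.p. this part contributes at most $C\theta+o(1)\le1/10$ to each entry of $Z$. Let $F_0$ be the rest of $F$. In case (ii), put $F_0=F$. Let $\Omega$ be the intersection of the w.o.p. events used so far, over all $\mathcal D$.

Take $s\in\{0,\pm1\}^{\mathcal D}$ with $|s|\ge1$ nonzero entries, and put
$$\xi=\theta\sqrt\nu\sum_I\langle s_I,R_IF_0R_J^T\rangle .$$
We claim that $\mathbb Ee^\xi\le2^{|s|}$. By decoupling in case (i), it suffices to bound $\mathbb Ee^{4\xi}$ when the $R_I$ are independent of $U=F_0R_J^T$.

Apply (7) to $F_0^2$ and $F_0$ with $t=n^{0.1}$. Except with probability $\exp(-n^{0.1}/2)$,
$$\|U\|^2\le3/\hat y,\qquad\max_K\|U_K\|\le n^{-1/3}.$$
Given such a $U$, the variable $4\xi=4\theta\sqrt\nu\sum_{I,K}\langle s_IU_K^T,H_{IK}\rangle$ is a sum of independent centered terms of size $o(1)$. Its variance is at most $16\theta^2|s|\,\|U\|^2\le48c_0^2|s|$. Its exponential moment is therefore at most $\exp(48c_0^2|s|)$.

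For every other $U$, we still have $\|U\|_F\prec1/\hat y$, so Hoeffding's lemma gives the bound $\exp(n^{0.03})$. The claim follows.

Summing over the signs of $s$ bounds the expectation in the definition of tameness by $(4e^{1/5})^{|s|}\le8^{|s|}$. ∎

#### 6.3.3 Bounding the spectral norm

**Lemma 6.** Let $f$ be a matrix-valued function of independent variables $X=(X_a)$, each taking finitely many values. Let $X'$ be an independent copy, and put
$$\Delta_a=f(X^{a\leftarrow X_a'})-\mathbb E_af(X),$$
where $\mathbb E_a$ averages over coordinate $a$. Let the $\eta_a$ be independent Bernoulli$(\rho)$ variables. For every norm $\Phi$,
$$\mathbb E\Phi(f-\mathbb Ef)\le\int_0^1\mathbb E\Phi\Big(\sum_a\eta_a\Delta_a\Big)\frac{d\rho}\rho .$$

*Proof.* Obtain $Y$ from $X$ by resampling the coordinates with $\eta_a=1$. As $\rho$ goes from $0$ to $1$, the matrix $\mathbb E[f(Y)\mid X]$ goes from $f(X)$ to $\mathbb Ef$. Its derivative is
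$$-\frac1\rho\,\mathbb E\Big[\sum_a\eta_a\big(f(Y^{a\leftarrow X_a})-\mathbb E_af(Y)\big)\,\Big|\,X\Big].$$
Given $\eta$, the vector $Y$ has the law of $X$ and is independent of $(X_a)_{\eta_a=1}$. Integrate and apply Jensen's inequality. ∎

Let $f=\psi(Z)_{\rm off}$, where "off" means that the diagonal blocks are set to zero. Conjugating $H$ by block signs preserves its law, and $\psi$ is odd. Hence $\mathbb Ef=0$.

**Lemma 7.** We have $\mathbb E\Phi(f)\le C\sqrt\nu\,\hat y\,d^{-12}+n^{0.03}+\lambda_0^{-1}$.

*Proof.* Apply Lemma 6 with $a$ ranging over pairs of distinct blocks. Condition on an $H$ for which $\Omega$ holds. Then $\tilde G=G/(\mathrm i\mu)$ satisfies $\|\tilde G\|\le2/\hat y$ and $\|\tilde G_{KL}-\delta_{KL}\|\prec\Psi$.

*Linearization.* Resampling $a$ adds a matrix $E$ to $H$, with $\|E\|_F\prec n^{-1/2}$. The new resolvent is $G'=G-GEG+GEG'EG$. The resulting change in $Z$ has linear part
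$$\mathcal L(E)=\theta\sqrt\nu\,\big(\operatorname{Re}(\tilde GE\tilde G)-E\big).$$
Put $w_K=1$ for $K\in a$, and $w_K=n^{-0.49}$ otherwise. Then
$$\|\mathcal L(E)_{KL}\|\prec\min\{n^{-0.49},\,w_Kw_L\}.$$
The rest of the change in $Z_{KL}$ is $\prec n^{-0.49}w_Kw_L$, since $\|G'\|\le n^{0.01}$. By Taylor's theorem, $f$ changes by $D\psi(Z)[\mathcal L(E)]_{\rm off}$ plus an error whose $(K,L)$ block is $\prec n^{-0.49}w_Kw_L$.

For $K\ne L$, we have $\sum_aw_K^2w_L^2\le3n^{0.04}$. By Hoeffding's inequality, the contribution of the centered errors to $\sum\eta_a\Delta_a$ has expected largest entry at most $n^{-0.4}$.

*The linear term.* What remains is $\Lambda=\sum_j\Lambda_j\in\mathcal W$, where
$$\Lambda_j=D\psi_j(Z)[\mathcal L(H_\rho)]_{\rm off},\qquad H_\rho=\sum_a\eta_aH'_a .$$
Here $H'_a$ is the symmetric matrix that holds the new block. The covariance of $H_\rho$ is at most $(2\rho/\nu)\,\mathrm{Id}$, and $\|\mathcal L\|\le5\sqrt\nu\,\hat y^{-2}$. So the covariance of $\mathcal L(H_\rho)$ is at most $50\rho\,\hat y^{-4}\,\mathrm{Id}$. The parameters $v$ and $R$ of Fact 1 for $\Lambda$ are therefore $\prec n^{0.02}$.

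Let $\alpha_j$ be the largest fraction of a column that is covered by active $j$-cells in off-diagonal blocks. For a unit vector $x$,
$$\mathbb E\big[\|\Lambda_jx\|^2\mid H\big]\le50\rho\,\hat y^{-4}\sum_i\big\|D\psi_j^*[(e_ix^T)_{\rm off}]\big\|_F^2\le100\rho\,\hat y^{-4}N_j^2\,\nu\alpha_j .$$

To bound $\alpha_j$, fix a column and sample $m=\lceil\log n\rceil$ rows independently. Each sample falls in a previously sampled block with probability at most $m/h$. By Lemmas 3 and 5, the $m$-th moment on $\Omega$ of the covered fraction is at most $(\pi_j+m/h)^m$. Summing over columns gives
$$\mathbb E[1_\Omega\alpha_j]\le e(\pi_j+m/h).$$
Fact 1 and (4) now give
$$\mathbb E[1_\Omega\|\Lambda\|]\le C\sqrt{\rho\nu}\,\hat y\,d^{-12}+n^{0.02+o(1)}.$$

Integrate these estimates against $d\rho/\rho$ over $\rho\ge n^{-C'}$, with $C'$ large. For smaller $\rho$, use the trivial bound $\mathbb E\Phi(\sum\eta_a\Delta_a)\le\rho n^C$. ∎

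*Proof of Theorem 4.* We split (6) into three ranges.

Let $y\ge n^{-0.01}$. Then $\operatorname{Re}G=\mu^2(H+Z/(\theta\sqrt\nu))$. By Lemmas 3 and 5, $\|Z-\psi(Z)\|_\infty\le20\tau$ w.o.p. By (8), the diagonal blocks of $\psi(Z)$ have norm $\prec1$. Lemma 7 therefore gives
$$\mathbb E\Phi(\operatorname{Re}G)\le C\mu^2\Big(\frac{\log(d/\hat y)}{\lambda_0\sqrt{\nu\hat y}}+d^{-12}+o(1)\Big).$$
Since $\mu\le\min\{1,1/y\}$, the integral over this range is at most $C/C_1+Cd^{-12}+o(1)$.

For $n^{-0.6}\le y\le n^{-0.01}$, (8) gives $\mathbb E\|\operatorname{Re}G\|_\infty\prec(ny)^{-1/2}$. This integrates to $o(\lambda_0)$.

Finally, the integral up to $y_0=n^{-0.6}$ equals $\arctan(y_0/H)$, taken to be zero on $\ker H$. We have
$$|\arctan(y_0/x)|\le\pi y_0\int_{y_0}^\infty\frac{dy}{x^2+y^2}.$$
So its entries are at most $\pi y_0\int_{y_0}^\infty\max_i\operatorname{Im}G_{ii}\,dy/y$. By (8), this has expectation $O(y_0\log n)=o(\lambda_0)$.

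For large $C_1$ and $d$, we conclude that $\mathbb E\Phi(\operatorname{sgn}M)\le1/20$. ∎

### 6.4 The dual certificate for the noise

From now on $z=1$, so $\tau=40\log d$. Write a node as $(\alpha,x)$, where $\alpha$ is its $\ell$-group and $x$ lists its coordinates at levels $1,\dots,\ell$.

**Lemma 8.** To each $\alpha$ assign a set $\mathcal N(\alpha)$ of $\ell$-groups in the same block. Suppose each $\mathcal N(\alpha)$ meets $\mathcal N(\alpha')$ for at most $D$ values of $\alpha'$. Let $X$ be symmetric, with entries bounded independently of $n$, and assume the following.

- The entry of $X$ at $((\alpha,x),(\alpha',x'))$ depends only on the restriction of $\Xi$ to $(\mathcal N(\alpha)\times\{x\})\times(\mathcal N(\alpha')\times\{x'\})$.
- Every entry satisfies $\mathbb Ee^{2|X(\cdot)|}\le8$.

Then w.o.p. the matrix $W=\psi(X)-\mathbb E\psi(X)\in\mathcal W$ satisfies
$$\|X-W\|_\infty\le21\tau,\qquad\|W\|\le C\sqrt{Dn}\,d^{-12}.$$

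*Proof.* Within an $\ell$-cell, the entries are independent apart from the pairs $(x,x')$, $(x',x)$. By Cauchy–Schwarz, $X$ is tame on each $\ell$-cell, with $\Omega$ the sure event. Lemma 3 and (4) give the first bound.

The blocks of $W$ are independent, up to symmetry, and have norm $\prec1$. So we may discard the diagonal blocks, and $v,R\prec1$ in Fact 1.

Consider the level-$j$ part of $W$. Two of its entries in the same column are independent unless their rows have intersecting sets $\mathcal N$ and agree above level $j$. Each row is related in this way to at most $DN_j$ rows. Bounding the expected square by its absolute row sums gives $\sigma^2\le CnDN_j\pi_j$. Apply Fact 1 and sum over $j$ using (4). ∎

### 6.5 Final step

*Proof of Theorem 1.* Let $d$ be the largest even integer with $\varepsilon d^3\log^2d\le c$, for a small constant $c$. Put $\lambda=40C_1\log d/\sqrt n$.

Fix an $M$ that satisfies Theorem 4. Since $\nu\ge n/4$, we have $\|\operatorname{sgn}M-W_1\|_\infty\le\lambda/20$. Put
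$$K=420\tau,\qquad Q_0\Xi=\frac1r\sum_{a\text{ of level }0}S_a\Xi S_a,\qquad X=K(\Xi-Q_0\Xi).$$

Each entry of $X$ is $-K/r$ times a sum of fewer than $rd^2$ entries of $\Xi$, with each independent variable appearing at most twice. These variables are bounded by $2$ and have variance at most $4\varepsilon$. Our choice of $r$ gives $e^{16K/r}=\sqrt d$, so
$$\mathbb Ee^{\pm2X(\cdot)}\le\exp\big(4rd^2\varepsilon\,e^{16K/r}\big)\le e .$$

Let $\mathcal N(\alpha)$ consist of the groups in the block of $\alpha$ that differ from it in at most one coordinate. Lemma 8 applies with $D\le(rd)^2$. With the $W$ it provides, put $W_2=\lambda(Q_0\Xi+W/K)\in\mathcal W$. Then w.o.p.
$$\|\lambda\Xi-W_2\|_\infty\le21\tau\lambda/K=\lambda/20 .$$

For $a$ of level $0$, we have $S_a^2=dS_a$ and $\|\mathbb E[\Xi S_a\Xi]\|\le4\varepsilon(n+d)$. Hence $\|\mathbb E(S_a\Xi S_a)^2\|\le4\varepsilon d^3(n+d)$. By Fact 1, w.o.p.
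$$\|W_2\|\le C\log d\,\big(\sqrt{\varepsilon d^3}+d^{-11}\big)\le\tfrac12 .$$

Thus $W_0=W_2-W_1$ satisfies (3), because $\gamma\ge1/2$. There are at least $\frac12|\mathcal S|^{\binom h2}$ admissible matrices $M$. Lemma 1 completes the count, since $d^{-1}\log d\le C\varepsilon^{1/3}\log^{5/3}(1/\varepsilon)$. ∎

## 7 Proof of Theorem 2

### 7.1 Modifying the pattern

Let $d$ be a large absolute constant. Put $s=\lceil C_2\gamma^{-2}\rceil$, with $C_2$ large in terms of $d$. Give every block an additional level-$0$ coordinate in $[s]$. The core now has $hbs$ nodes, and $u\in[n^{3/4},n^{3/4}+bs]$.

In (2), replace $M$ by $\tilde M=M\otimes\mathbf J_s$, where $M$ satisfies Theorem 4. The proofs of Lemmas 2 and 8 are unchanged.

We have $\operatorname{sgn}\tilde M=\operatorname{sgn}M\otimes\mathbf J_s/s$. So $\tilde W_1=W_1\otimes\mathbf J_s/s$ has norm at most $1/10$, and
$$\|\operatorname{sgn}\tilde M-\tilde W_1\|_\infty\le\frac{2C_1\log d}{\sqrt{sn}}\le\frac{\gamma\lambda}{10}.$$

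### 7.2 Final step

Let $\Pi$ average over the new coordinate, and put
$$\Xi^\perp=(I-\Pi)\Xi(I-\Pi),\qquad K=c_2\sqrt s,\qquad X=K(\Xi-\Xi^\perp).$$
Each entry of $\Xi-\Xi^\perp$ is a linear combination of independent bounded centered variables, with coefficient vector of norm $O(s^{-1/2})$. For a small absolute $c_2$, Hoeffding's lemma gives $\mathbb Ee^{2|X(\cdot)|}\le8$. Lemma 8 therefore applies with $D=s$.

Put $W_2=\lambda(\Xi^\perp+W/K)$, which $\tilde M$ annihilates. Fact 1 gives $\|\Xi\|\le(3+o(1))\sqrt n$ w.o.p. Hence, w.o.p.,
$$\|W_2\|\le\tfrac34+Cd^{-12}+o(1)\le\tfrac45,\qquad\|\lambda\Xi-W_2\|_\infty\le\frac{21\tau\lambda}K\le\frac{\gamma\lambda}{10}.$$
Thus $W_2-\tilde W_1$ satisfies (3). By Lemma 1, there are at least $2^{cn^2/s^2}$ admissible matrices $M$. ∎

## 8 Proof of Theorem 3

### 8.1 Recovery forces a large kernel

Suppose $L^0$ is recovered with probability at least $1/2$. Let $P$ project onto its kernel, of dimension $\kappa$. Put $\Sigma=2L^0-\mathbf J$, and let $F$ be the set of flipped positions. Define $X=\Sigma\circ(\varepsilon\mathbf J-1_F)$ off the diagonal, and $X=0$ on it. Then $\mathbb E\langle X,T\rangle^2\le2\varepsilon\|T\|_F^2$ for every $T$.

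Whenever $L^0$ is optimal, there is a subgradient $\Gamma=\operatorname{sgn}L^0+PWP$, with $\|W\|\le1$, such that $\Sigma\circ\Gamma\le\lambda\Sigma\circ B$ entrywise. In particular, $\Sigma\circ\Gamma<0$ on $F$. Since $\|\Gamma\|\le1$,
$$\langle\Gamma,X\rangle\ge\varepsilon\big(\langle\Gamma,\Sigma\rangle-\operatorname{tr}\Gamma\big)\ge2\varepsilon(\|L^0\|_\star-n).$$
On the other hand, by Markov's inequality, with probability at least $7/9$ every such $\Gamma$ satisfies
$$\langle\Gamma,X\rangle\le|\langle\operatorname{sgn}L^0,X\rangle|+\sqrt\kappa\,\|PXP\|_F\le3\sqrt{2\varepsilon}\,(\sqrt n+\kappa^{3/2}).$$
The two events intersect. For large $n$ and every $\lambda$, it follows that
$$\|L^0\|_\star<n^{3/2}/20\qquad\text{or}\qquad\kappa\ge c\,\varepsilon^{1/3}n. \tag{9}$$

For a uniformly random pattern, Fact 1 gives $\|L^0\|_\star\ge\langle L^0,\Sigma\rangle/\|\Sigma\|\ge n^{3/2}/10$ with probability tending to one. The nuclear norm is convex and $\sqrt{2n}$-Lipschitz in the independent entries. By Fact 2, the first alternative in (9) holds for at most an $e^{-cn^2}$ fraction of patterns.

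### 8.2 Counting patterns with a large kernel

Exponential corank bounds are proved in [19] for independent entries and in [20] for symmetric matrices. We claim no novelty for the following weak bound, and prove it to keep the paper self-contained. The comparison with a lazier distribution comes from [18,19], and the entropy step is modeled on [21]. The notation in this subsection is local.

**Lemma 9.** For each $\beta>0$ there is a $c_\beta>0$ with the following property. For fixed $\delta\in(0,1]$, a uniform symmetric $0/1$ matrix has corank at least $\delta n$ with probability at most $\exp(-c_\beta\delta^{1+\beta}n^2+O(n))$.

*Proof.* Call a law on $\mathbb Z$ *$t$-spread* if its characteristic function is at most $e^{-t(1-\cos x)}$ in modulus. A fair bit is $\frac14$-spread. The continuous-time simple random walk at time $t$ attains equality.

Let $\kappa_w$ be the number of Smith invariant factors divisible by $3^w$, including zeros. Then $\kappa_w$ is nonincreasing in $w$ and is at least the corank. The kernel modulo $3^w$ has $3^{\kappa_1+\dots+\kappa_w}$ elements.

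We prove that, for $t,\beta\in(0,1]$ and symmetric matrices with i.i.d. $t$-spread entries,
$$\mathbb P(\kappa_w\ge\delta n)\le\exp\big(-c_{t,\beta}\,n^2\delta\min\{w\delta,\delta^\beta\}+O_{w,t,\beta}(n)\big), \tag{10}$$
uniformly in $\delta$. Taking $w\ge1/\delta$ then gives the lemma.

*Step 1: passing to a minor.* Work modulo $Q=3^w$. Put $j=\lfloor\delta n/2\rfloor$, $m=n-j$ and $f(\theta)=\sum_a(1-\cos(2\pi\theta_a/Q))$.

If $\kappa_w\ge2j$, then after reordering, the kernel contains $2j$ vectors whose last $2j$ coordinates form an identity matrix. So the leading $m\times m$ minor $M'$ annihilates an $m\times j$ matrix $U$ that contains a $j\times j$ identity. Choose such a $U$ as a function of $M'$.

The last $j$ rows, restricted to the first $m$ columns, lie in the row span of $M'$, so they also annihilate $U$. By Fourier inversion, each does so with conditional probability at most
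$$\rho(U)=\mathbb E_y\,e^{-tf(Uy)}\le e^{-ctj},$$
where $y$ is uniform. This proves (10) for $\beta=1$. Call $U$ *heavy* if $\rho(U)\ge Q^{-j/8}$. The same argument gives
$$\mathbb P(\kappa_w\ge2j)\le2^n\Big(Q^{-j^2/8}+\sum_{U\text{ heavy}}\mathbb P(M'U=0)\Big). \tag{11}$$

*Step 2: comparison.* Let $Y$ be a uniform $m\times j$ matrix. Put $\Theta_{ab}=Y_a\cdot U_b+Y_b\cdot U_a$ for $a<b$, and $\Theta_{aa}=Y_a\cdot U_a$. Then
$$\mathbb P(M'U=0)\le P_t(U):=\mathbb Ee^{-tf(\Theta)},$$
with equality for the random walk law.

The array $\Theta$ is uniform on a group $\mathcal U$. The $D=jm-\binom j2\ge jm/2$ coordinates that meet the identity rows of $U$ parametrize $\mathcal U$ bijectively. Indeed, they can be prescribed freely, and the $Q^{\binom j2}$ matrices $Y=UN$ with $N$ antisymmetric all give $\Theta=0$.

Since $f(\Theta)\le2\sum_af(UY_a)$, a heavy $U$ satisfies $P_t(U)\ge\rho(U)^{2m}\ge Q^{-D/2}$.

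Fix a heavy $U$ and $s\le t$. Draw $\theta\in\mathcal U$ with probability proportional to $e^{-sf(\theta)}$. Its entropy satisfies $\mathsf H(\theta)\ge\frac12wD\log3$. So for some $i<w$, with $\zeta=\theta\bmod3^i$,
$$\mathsf H(\theta\bmod3^{i+1}\mid\zeta)\ge\tfrac12D\log3 .$$
Let $\theta'$ be a conditionally independent copy of $\theta$ given $\zeta$, and put $\omega=\theta+3\theta'$. Then $\omega$ determines $\zeta$, and hence $\theta\bmod3^{i+1}$. Also $\mathsf H(\omega\mid\theta)=\mathsf H(3\theta'\mid\zeta)$. Therefore
$$\mathsf H(\omega)\ge\mathsf H(\theta)+\tfrac12D\log3-\mathsf H(\theta\mid3\theta).$$

Write $\mathbb Ef(\theta)=xD$. As $\sqrt f$ is subadditive, $\mathbb Ef(\omega)\le16xD$. The Gibbs variational principle then gives $\mathsf H(\omega)-\mathsf H(\theta)\le15xD$.

Given $3\theta$, guess each of the $D$ free coordinates to be the candidate nearest zero. Every wrong guess contributes at least $1/2$ to $f(\theta)$. By Fano's inequality, $\mathsf H(\theta\mid3\theta)\le Cx\log(1/x)D$ when $x\le1/4$.

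Together these bounds force $x\ge c_1$, for an absolute $c_1\in(0,1)$. Since $\partial_s\log P_s(U)=-xD$, we obtain
$$P_t(U)\le3^{-2ajm}P_{t/2}(U),\qquad a=c_1t/(8\log3).$$
The sum in (11) is therefore at most
$$3^{-2ajm}\,\mathbb E\,3^{j(\kappa_1+\dots+\kappa_w)}, \tag{12}$$
where the expectation is over an $m\times m$ symmetric matrix with random walk entries at time $t/2$.

*Step 3: improving the exponent.* Assume (10) for $\beta$ and all $t$, and let $\beta/(1+\beta)<\beta'<\beta$. By the case $\beta=1$, we may assume that $\delta$ is small. By monotonicity in $w$, we may assume that $w\le\delta^{\beta'-1}$.

Put $S=(\kappa_1+\dots+\kappa_w)/m$ and $l=1+\log w$. Outcomes with $S\le a$ contribute at most $3^{ajm}$ to the expectation in (12).

If $S>a$, then some $i\le w$ has $i\kappa_i/m\ge S/l$. By (10), each such sequence $(\kappa_i)$ has probability at most
$$\exp\big(-c_{t/2,\beta}\,a\,m^2S\,l^{-2}w^{-1-\beta}+O(n)\big).$$
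Its weight in (12) is at most $3^{\delta m^2S}$. Since $(1-\beta')(1+\beta)<1$, the product is $e^{O(n)}$ for small $\delta$. There are only polynomially many sequences.

Hence (12) is at most $3^{-ajm}e^{O(n)}$, and (11) proves (10) for $\beta'$. Starting from $\beta=1$, finitely many repetitions reach any $\beta>0$. ∎

### 8.3 Final step

Conditioning on a unit diagonal costs a factor $2^n$ in Lemma 9. By (9), the fraction of patterns recovered with probability at least $1/2$ is therefore at most
$$e^{-cn^2}+\exp\big(-c_\beta\,\varepsilon^{(1+\beta)/3}n^2+O(n)\big),$$
uniformly in $\lambda$. This proves Theorem 3. ∎
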